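# The precision cost of quotient-space Golub–Kahan bidiagonalization for Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient-space Golub–Kahan bidiagonalization (Q-GKB) approximates a Gaussian posterior by iterating on equivalence classes of data vectors. Each class is stored through a representative that is never projected. We ask how many bits these representatives need. We assume white noise and a rational forward matrix in which every row is a linear combination of the others. Beyond an explicit number of steps, no floating-point representatives satisfy the Q-GKB relations within a small explicit tolerance, however they are computed. Suppose further that the $r$ nonzero data-space eigenvalues are proportional to $i^{-p}$, and that the tolerance and the other problem parameters scale polynomially in $r$. Then, with high probability, the number of bits necessary and sufficient to store $k$ steps is asymptotic to an explicit constant times $k^{1+p/2}r^{-p/2}$. This holds for $k$ between $r^{p/(p+2)}$ and $r$, up to logarithmic factors. For the posterior mean, we prove an a posteriori error bound whose rounding term does not depend on the size of the representatives. We also show that a known projection-free covariance is at least as accurate as the Q-GKB covariance in exact arithmetic, and that its basis can be stored with logarithmically many bits.

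## 1 Introduction

Many imaging and data assimilation tasks lead to the linear model

$$y=Gx+\eta,\qquad \eta\sim\mathcal N(0,I),\qquad G\in\mathbb R^{m\times n}.$$

Throughout, the noise is white and scaled to unit variance. Under the prior $\mathcal N(0,\lambda^{-1}\Sigma)$, with $\Sigma$ positive definite, the posterior is $\pi=\mathcal N(x_\lambda,C_\lambda)$, where

$$x_\lambda=\Sigma G^\top(M+\lambda I)^{-1}y,\qquad C_\lambda=(G^\top G+\lambda\Sigma^{-1})^{-1},\qquad M=G\Sigma G^\top .$$

For large problems, $C_\lambda$ is replaced by a low-rank update of the prior covariance, built from eigenvectors [15] or from a Krylov subspace [12].

Li [8] recently formulated the Krylov construction in the *data space* $\mathbb R^m/\mathcal N(M)$, with norm $\|v\|_M=(v^\top Mv)^{1/2}$. The resulting Q-GKB process is

$$\beta_1u_1=y,\qquad \alpha_jv_j=u_j-\beta_jv_{j-1},\qquad \beta_{j+1}u_{j+1}=Mv_j-\alpha_ju_j, \tag{1.1}$$

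where $v_0=0$, the $u_j$ are orthonormal and the $v_j$ are $M$-orthonormal. Let $B_k\in\mathbb R^{(k+1)\times k}$ be lower bidiagonal with diagonal $\alpha_j$ and subdiagonal $\beta_{j+1}$, and let $T_k=B_k^\top B_k$. The approximate posterior has mean and covariance

$$\begin{aligned}\widehat x_\lambda^{(k)}&=\Sigma G^\top V_k(T_k+\lambda I)^{-1}B_k^\top\beta_1e_1,\\ \widehat C_\lambda^{(k)}&=\lambda^{-1}\big[\Sigma-\Sigma G^\top V_k(T_k+\lambda I)^{-1}T_kV_k^\top G\Sigma\big].\end{aligned} \tag{1.2}$$

The quotient removes the need for the projector $MM^\dagger$ when $M$ is singular, because only the class of each $v_j$ matters. A computer, however, stores the vector $v_j$, and the $M$-norm does not control its component in $\mathcal N(M)$. We therefore ask: *how much precision does it cost to omit the projector?*

Growth of null-space components is known for Lanczos and Arnoldi eigensolvers with a semidefinite inner product. Nour-Omid et al. [10], Meerbergen [9] and Stewart [16] studied how the recurrence amplifies such components and how to remove them. The mechanism below is the same, although here the growth is started by the observation noise. Those studies concern particular algorithms. For Euclidean bidiagonalization, reorthogonalization restores the defining relations to good accuracy [1, 4], so one might expect a careful implementation of (1.1) to do likewise. We know of no earlier result that excludes every such implementation or determines the precision required.

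Our contributions are as follows.

- We show that the representatives grow in every *approximate* Q-GKB factorization of sufficiently small tolerance, provided $y\notin\mathcal R(M)$. If $G$ is rational and every measurement is redundant, this bounds the length of any such factorization with floating-point representatives (Theorem 2.4).
- For eigenvalues proportional to $i^{-p}$, and under polynomial bounds on the other parameters, we determine the number of bits needed for storage, including the leading constant (Theorem 3.2).
- We prove an a posteriori bound for the computed mean that assumes neither orthogonality nor bounded representatives (Theorem 4.1). We also show that the covariance of [13, 18] is at least as accurate as (1.2) and avoids the storage cost (Proposition 4.2).

The lower bounds require a singular $M$, which is the case the quotient was introduced for. They do not apply to variants that remove null-space components, and we do not claim that the experiments in [8] are affected.

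Section 2 establishes the obstruction, and Section 3 gives its sharp form. Section 4 treats the mean and the alternative covariance. Section 5 works out an example, and Section 6 concludes.

## 2 Representatives of the data-space basis

Let $\mu_1\ge\dots\ge\mu_r>0$ be the nonzero eigenvalues of $M$, with $r<m$, and let $\kappa=(\mu_1/\mu_r)^{1/2}$. Let $P$ be the orthogonal projector onto $\mathcal N(M)=\mathcal N(G^\top)$, and put $w=Py=P\eta$. We write $\|\cdot\|$ for the 2-norm and $\log$ for the natural logarithm. For a finite set $X\subset(0,\infty)$, define

$$E_j(X)=\min\Big\{\max_{s\in X}|\rho(s)| : \deg\rho\le j,\ \rho(0)=1\Big\}.$$

This quantity does not change when $X$ is rescaled.

The $t$-bit floating-point numbers are

$$\mathbb F_t=\{a2^e: a,e\in\mathbb Z,\ |a|<2^t\}.$$

The exponent is unrestricted, so overflow plays no role. Rounding to $\mathbb F_t$ has relative error at most $2^{-t}$.

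### 2.1 Approximate factorizations

To obtain statements about all implementations, we impose conditions only on the output.

**Definition 2.1.** Let $0\le\delta<1$, $\beta_1=\|y\|$ and $v_0=0$. A *$\delta$-factorization of length $k$* consists of $U=(u_1,\dots,u_{k+1})$, $V=(v_1,\dots,v_k)$ and a lower bidiagonal $B\in\mathbb R^{(k+1)\times k}$ with positive entries $\alpha_j,\beta_{j+1}$, such that

$$\|u_1-y/\beta_1\|\le\delta,\qquad \|U^\top U-I\|\le\delta,\qquad \|V^\top MV-I\|\le\delta, \tag{F1}$$

$$\|MV-UB\|\le\delta\sqrt{\mu_1}, \tag{F2}$$

$$\|\alpha_jv_j+\beta_jv_{j-1}-u_j\|\le\delta\,(1+\beta_j\|v_{j-1}\|),\qquad 1\le j\le k. \tag{F3}$$

We denote by $t_k(\delta)$ the least $t$ for which such a factorization exists with all entries of $V$ in $\mathbb F_t$. The entries of $U$ and $B$ may be arbitrary real numbers.

Conditions (F1) and (F2) involve only the classes of the $v_j$. They are approximate versions of the identities behind (1.2). Condition (F3) says that the representatives follow (1.1), with a tolerance that grows with their size. The exact process is a $0$-factorization.

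We first record a standard property of LSQR [11], in a form that holds for any bidiagonal matrix.

**Lemma 2.2.** *Let $B$ be as above, with singular values $\sigma_1\ge\dots\ge\sigma_k$, and let $\Theta=\{\sigma_i^2\}$. Let $\xi$ minimize $\|\beta_1e_1-B\xi\|$ subject to $\xi_k=0$. Put $h=\beta_1e_1-B\xi$ and $\omega=\alpha_kh_k$. Then*

$$B^\top h=\omega e_k,\qquad \|h\|\le\beta_1,\qquad \|\xi\|\le\beta_1/\sigma_k,\qquad |\omega|\le\beta_1\sigma_1E_{k-1}(\Theta).$$

*Proof.* The first identity follows from the normal equations and $h_{k+1}=0$. The next two bounds hold because $\beta_1e_1=B\xi+h$ is an orthogonal decomposition.

Let $\rho(s)=1-sq(s)$ attain $E_{k-1}(\Theta)$. Since $B^\top B$ is tridiagonal and $B^\top e_1=\alpha_1e_1$, the last entry of $q(B^\top B)B^\top e_1$ is zero. Hence $\beta_1\rho(BB^\top)e_1$ is an admissible residual. All residuals have the same component in $\mathcal N(B^\top)$, so the component of $h$ in $\mathcal R(B)$ has norm at most $\beta_1E_{k-1}(\Theta)$. Multiplying by $B^\top$ gives the last bound. ∎

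The next result shows that the errors allowed in Definition 2.1 perturb the *rescaled* vector $\omega Pv_k$ only slightly. For this reason the growth of $v_k$ does not stop at the level $1/\delta$.

**Proposition 2.3.** *Every $\delta$-factorization has length $k\le r$. If $\delta(k+\kappa)\le1/20$, then*

$$(1-3\delta\kappa)\sqrt{\mu_r}\le\sigma_i\le(1+3\delta\kappa)\sqrt{\mu_i},\qquad 1\le i\le k, \tag{2.1}$$

$$\|\omega Pv_k-w\|\le3\delta(k+\kappa)\|y\|. \tag{2.2}$$

*Proof.* The columns of $M^{1/2}V$ lie in $\mathcal R(M)$, and its singular values lie in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Thus $k\le r$ and

$$\sqrt{(1-\delta)\mu_r}\le\sigma_i(MV)\le\sqrt{(1+\delta)\mu_i}.$$

By (F2) and the bound on $U^\top U$,

$$\frac{\sqrt{1-\delta}-\delta\kappa}{\sqrt{1+\delta}}\sqrt{\mu_r}\le\sigma_i\le\frac{\sqrt{1+\delta}+\delta\kappa}{\sqrt{1-\delta}}\sqrt{\mu_i}.$$

Since $\delta\le\delta\kappa\le1/20$, this gives (2.1).

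Put $s_0=0$, $s_j=\alpha_jh_jv_j$ and $g_j=\sum_{i\le j}h_iu_i$. Then $\|g_j\|\le1.1\beta_1$. By Lemma 2.2, $\beta_jh_j=-\alpha_{j-1}h_{j-1}$ for $2\le j\le k$. Multiplying (F3) by $|h_j|$ therefore yields

$$\|s_j-s_{j-1}-h_ju_j\|\le\delta(|h_j|+\|s_{j-1}\|).$$

It follows by induction that $\|s_j-g_j\|\le3j\delta\beta_1$. Indeed, the bound at $j-1$ implies $\|s_{j-1}\|\le2\beta_1$, so step $j$ adds at most $3\delta\beta_1$.

Now $s_k=\omega v_k$ and $g_k=Uh=\beta_1u_1-UB\xi$. Since $PM=0$, condition (F2) gives $\|PUB\|\le\delta\sqrt{\mu_1}$. Hence

$$\|Pg_k-w\|\le\delta\beta_1+\delta\sqrt{\mu_1}\,\beta_1/\sigma_k\le3\delta\kappa\beta_1 .$$

Adding the two estimates proves (2.2). ∎

### 2.2 A lattice obstruction

A floating-point vector whose entries are all large lies on a coarse lattice, and so does its class. To use this, define

$$\chi=\frac{\min_i|w_i|}{\|y\|},\qquad \ell=\inf\{\|z\|_M: z\in\mathbb Z^m,\ z\notin\mathcal N(M)\}.$$

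Since $w_i\sim\mathcal N(0,P_{ii})$, we have $\chi>0$ almost surely if and only if all $P_{ii}>0$. Equivalently, every row of $G$ is a combination of the other rows.

If the entries of $G$ are integer multiples of some $g>0$, then $\ell\ge g\,\lambda_{\min}(\Sigma)^{1/2}$. Thus $\ell>0$ for every rational $G$, and in particular for every $G$ stored in floating point. Testing with coordinate vectors shows that $\ell\le\sqrt{\mu_1}$.

**Theorem 2.4.** *Consider a $\delta$-factorization of length $k$, and let $\Theta$ be the spectrum of $B^\top B$.*

*(a) If $w\ne0$ and $\delta(k+\kappa)\le\|w\|/(20\|y\|)$, then*

$$\sqrt{\mu_1}\,\|v_k\|\ge\frac{\|w\|}{2\|y\|E_{k-1}(\Theta)}\ge\frac{\|w\|}{4\|y\|}\,e^{(k-1)/\kappa}.$$

*(b) If $\chi>0$, $\ell>0$, $\delta(k+\kappa)\le\chi/20$ and $v_k\in\mathbb F_t^m$, then*

$$2^t\ge\frac{\chi\ell}{3\kappa\sqrt{\mu_1}\,E_{k-1}(\Theta)},\qquad\text{and hence}\qquad k\le1+\kappa\log\frac{6\kappa\sqrt{\mu_1}\,2^t}{\chi\ell}. \tag{2.3}$$

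*Proof.* Proposition 2.3 applies in both cases. Together with Lemma 2.2 it gives

$$|\omega|\le1.15\sqrt{\mu_1}\,\|y\|\,E_{k-1}(\Theta). \tag{2.4}$$

It also gives $\sigma_1/\sigma_k\le2\kappa$, so the Chebyshev bound yields $E_{k-1}(\Theta)\le2e^{-(k-1)/\kappa}$.

(a) By (2.2), $|\omega|\,\|v_k\|\ge0.85\|w\|$. The claim follows from (2.4).

(b) Let $R=\min_i|(v_k)_i|$. We first show that $R\le1.03\cdot2^t/\ell$, and may assume $R>0$. Each entry $a2^e$ of $v_k$ satisfies $2^e>2^{-t}R$. Taking the least of these exponents, we can write $v_k=2^{e_0}z$ with $z\in\mathbb Z^m$ and $2^{e_0}>2^{-t}R$. By (F1), $0<\|v_k\|_M\le1.03$. Therefore $z\notin\mathcal N(M)$ and $2^{-t}R\,\ell\le1.03$, as required.

Let $i$ be an index attaining $R$. Since $\|(I-P)v_k\|\le1.03/\sqrt{\mu_r}\le1.03\,\kappa/\ell$, we have

$$|(Pv_k)_i|\le1.03\,(2^t+\kappa)/\ell\le2.06\cdot2^t\kappa/\ell .$$

On the other hand, (2.2) gives $|\omega|\,|(Pv_k)_i|\ge0.85\chi\|y\|$. Combining these bounds with (2.4) proves (2.3). ∎

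The theorem makes no reference to how $U$, $B$ and $V$ were computed. Neither reorthogonalization nor exact inner products can produce a longer factorization with this tolerance and $t$-bit representatives.

The following converse shows that the extremal quantity $E_{k-1}$ also controls the number of bits that suffice.

**Proposition 2.5.** *Suppose that $w\neq0$, that the $\mu_i$ are distinct, and that the coordinates $\hat y_1,\dots,\hat y_r$ of $y$ along the corresponding unit eigenvectors are nonzero. Let $k\le r$ and $0<\delta<1$. Then $t_k(\delta)\le t$ whenever*

$$2^t\ge\frac{6\sqrt k\,\kappa\,\|y\|}{\delta\,\min_i|\hat y_i|\;E_{k-1}(\{\mu_i\}_{i=1}^r)}.$$

*Proof.* The vector $y$ has nonzero components in $r+1$ distinct eigenspaces of $M$. The exact process therefore runs $r$ steps with positive coefficients.

For a unit vector $c$, write $V_kc=q(M)y$ with $\deg q<k$. Then $\sum_i\mu_iq(\mu_i)^2\hat y_i^2=1$, so

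$$|q(0)|\,E_{k-1}(\{\mu_i\})\le\max_i|q(\mu_i)|\le\frac1{\sqrt{\mu_r}\,\min_i|\hat y_i|}.$$

Moreover, $\|V_kc\|\le\mu_r^{-1/2}+|q(0)|\,\|w\|$. The hypothesis on $t$ thus implies $2^{-t}\sqrt{\mu_1}\|V_k\|_F\le\delta/3$. In particular $2^{-t}\le\delta/3$, because $\sqrt{\mu_1}\|v_1\|\ge1$.

Round $V_k$ to $\widetilde V=V_k+\Delta$, and keep the exact $U$ and $B$. Then $\sqrt{\mu_1}\|\Delta\|\le\delta/3$, which gives (F1) and (F2). The defect in (F3) is at most

$$2^{-t}(\alpha_j\|v_j\|+\beta_j\|v_{j-1}\|)\le2^{-t}(1+2\beta_j\|v_{j-1}\|)\le\delta(1+\beta_j\|\widetilde v_{j-1}\|).\qquad∎$$

**Remark 2.6.** If (F3) is required only modulo $\mathcal N(M)$, the same rounding argument applies to $(I-P)V_k$. Then $t\ge\log_2(3\sqrt k\,\kappa/\delta)$ suffices. Any cost beyond this logarithm is due to omitting the projector.

## 3 Sharp precision requirement for algebraic decay

For an ill-conditioned problem, the second bound in (2.3) is weak because it ignores the decay of the spectrum. We now evaluate the first bound for eigenvalues proportional to $i^{-p}$, where $p>0$. Define

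$$I_p=\int_0^1\frac{ds}{\sqrt{1-s^p}},\qquad c_p=\frac4{p+2}\,I_p^{-p/2},\qquad \Psi_k(a)=2\int_0^k\operatorname{arsinh}\!\Big(\sqrt a\,(\tau/I_p)^{p/2}\Big)d\tau .$$

Since $s-s^3/6\le\operatorname{arsinh}s\le s$ for $s\ge0$, we have

$$\Psi_k(r^{-p})=c_p\,k^{1+p/2}r^{-p/2}\big(1+O((k/r)^p)\big). \tag{3.1}$$

Extremal problems such as $E_{k-1}$ are governed by constrained equilibrium measures [2, 7]. The $k$th-root asymptotics in those works do not resolve (3.1), which is $o(k)$ when $k=o(r)$. We need the following finer estimates, whose proof is given in Appendix A.

**Lemma 3.1.** *There is a constant $K=K(p)$ such that the following hold for all $r\ge2$ and $1\le k\le r$.*

*(a) Let $r^{-p}/2\le a\le r^{-p}$. If $\Theta$ is a finite list $\theta_1\ge\theta_2\ge\cdots$ of at least $k$ numbers with $a\le\theta_i\le i^{-p}$, then*

$$-\log E_{k-1}(\Theta)\ge\Psi_k(a)-K\log r .$$

*(b) For $X_r=\{i^{-p}:1\le i\le r\}$,*

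$$-\log E_{k-1}(X_r)\le\Psi_k(r^{-p})+K\big(1+k^{1+p}r^{-p}\big)\log r .$$

Part (a) assumes only bounds on the $\theta_i$, with no separation between them. This allows us to apply it to the unknown spectrum of an approximate factorization.

**Theorem 3.2.** *Fix $p>0$, $c\ge1$ and $c'\ge4c+p/2+9$. Let $r\ge2$ and $\delta=r^{-c'}$. Suppose that $\mu_i=\mu_1i^{-p}$ for $i\le r$, that $x$ is fixed, and that*

$$m\le r^c,\qquad \|Gx\|\le r^c,\qquad \min_iP_{ii}\ge r^{-c},\qquad \ell\ge r^{-c}\sqrt{\mu_1}.$$

*Then there is $K=K(p,c,c')$ such that, with probability at least $1-3/r$ over the noise, for all $1\le k\le r$,*

$$-K\log r\ \le\ t_k(\delta)\log2-\Psi_k(r^{-p})\ \le\ K\big(1+k^{1+p}r^{-p}\big)\log r .$$

*In particular, if $r\to\infty$ and $r^{p/(p+2)}(\log r)^{2/(p+2)}\ll k\ll r(\log r)^{-2/p}$, then on this event*

$$t_k(\delta)=(1+o(1))\,\frac{c_p}{\log2}\,\frac{k^{1+p/2}}{r^{p/2}} .$$

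*Proof.* By Markov's inequality, $\|\eta\|>r^c$ has probability at most $1/r$. A Gaussian variable of variance $\sigma^2$ lies in $[-s,s]$ with probability at most $s/\sigma$. Two union bounds then show that, with probability at least $1-3/r$,

$$\|y\|\le r^{2c+1},\qquad \min_{i\le m}|w_i|\ge r^{-2c-1},\qquad \min_{i\le r}|\hat y_i|\ge r^{-2c-1}.$$

We work on this event. Since $\kappa=r^{p/2}$, Proposition 2.5 gives

$$t_k(\delta)\log2\le-\log E_{k-1}(X_r)+O(\log r).$$

The upper bound follows from Lemma 3.1(b).

For the lower bound, take any $\delta$-factorization of length $k$ with $t$-bit representatives. We have $\chi\ge r^{-4c-2}$ and $\delta(k+\kappa)\le2r^{-4c-8}\le\chi/20$. Theorem 2.4(b) therefore gives

$$t\log2\ge-\log E_{k-1}(\Theta)-O(\log r).$$

Divide $\Theta$ by $\mu_1(1+3\delta\kappa)^2$. By (2.1), the result satisfies the hypothesis of Lemma 3.1(a) with

$$\sqrt a=r^{-p/2}\,\frac{1-3\delta\kappa}{1+3\delta\kappa}.$$

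Since $\operatorname{arsinh}$ is 1-Lipschitz, $\Psi_k(r^{-p})-\Psi_k(a)\le6c_pk\delta\kappa=O(1)$. This proves the lower bound. The last statement follows from (3.1). ∎

The required length is dictated by the covariance. Let $d_F$ denote the Förstner distance, so that $d_F^2(C,C')$ is the sum of the squared logarithms of the eigenvalues of $C^{-1}C'$. Spantini et al. [15] proved that every positive definite $C'$ obtained from $\lambda^{-1}\Sigma$ by subtracting a positive semidefinite matrix of rank at most $k$ satisfies

$$d_F^2(C_\lambda,C')\ge\sum_{i>k}\log^2(1+\mu_i/\lambda).$$

**Corollary 3.3.** *Under the assumptions and on the event of Theorem 3.2, let $d=\#\{i:\mu_i\ge\lambda\}$. Suppose that a $\delta$-factorization with $t$-bit representatives yields, through (1.2), a positive definite covariance within Förstner distance $1/2$ of $C_\lambda$. Then*

$$t\log2\ge\Psi_d(r^{-p})-K\log r .$$

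*Proof.* If the length $k$ were less than $d$, the distance would be at least $\log2>1/2$. Hence $k\ge d$. The claim follows from Theorem 3.2, since $\Psi_k$ increases with $k$. ∎

## 4 Posterior approximation in finite precision

We now show that large representatives do not amplify the rounding errors in the mean, and that a covariance can be formed without them.

### 4.1 Accuracy of the mean

Consider a floating-point run of (1.1) without reorthogonalization. Suppose that each product $Mv$ has error at most $\epsilon_M\mu_1\|v\|$. With $\beta_1=\|y\|$ and $\epsilon=O(\epsilon_M+m2^{-t})$, the standard rounding model gives

$$\begin{gathered}\|u_1-y/\beta_1\|\le\epsilon,\qquad \big|\,\|u_j\|-1\,\big|\le\epsilon\quad(j\le k+1),\\ f_j:=Mv_j-\alpha_ju_j-\beta_{j+1}u_{j+1},\qquad \|f_j\|\le\epsilon(\mu_1\|v_j\|+\alpha_j)\quad(j\le k),\\ f_j':=\alpha_jv_j+\beta_jv_{j-1}-u_j,\qquad \|f_j'\|\le\epsilon(1+\beta_j\|v_{j-1}\|)\quad(j\le k).\end{gathered} \tag{4.1}$$

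These relations hold for any positive computed values of $\alpha_j$, however inaccurate they are.

Our argument follows the residual-gap analysis of [5] and the theory of inexact Krylov methods [14, 17], in which large late errors are offset by small coefficients. Here a sign pattern makes this offset automatic.

**Theorem 4.1.** *Assume (4.1), with positive $\alpha_j,\beta_{j+1}$ and $k\epsilon\le1/20$. For any $\lambda>0$, define from the computed quantities*

$$\xi=(B^\top B+\lambda I)^{-1}B^\top\beta_1e_1,\qquad \widehat x=\Sigma G^\top V\xi,\qquad s=u_{k+1}-\beta_{k+1}v_k .$$

*Then*

$$\sum_{j=1}^k|\xi_j|\,\|v_j\|\le\frac{2\sqrt k\,\|y\|}{\lambda},\qquad \beta_{k+1}|\xi_k|\,\|s\|\le4\sqrt k\,\|y\|, \tag{4.2}$$

$$\|x_\lambda-\widehat x\|_{C_\lambda^{-1}}\le\frac{\beta_{k+1}|\xi_k|\,\|s\|_M}{\sqrt\lambda}+6k^{3/2}\epsilon\Big(1+\frac{\mu_1}\lambda\Big)\|y\|. \tag{4.3}$$

*Proof.* Let $h=\beta_1e_1-B\xi=\lambda(BB^\top+\lambda I)^{-1}\beta_1e_1$. Then $B^\top h=\lambda\xi$ and $\|h\|\le\beta_1$.

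Conjugation by $\operatorname{diag}(1,-1,1,\dots)$ turns $B^\top B+\lambda I$ and $BB^\top+\lambda I$ into positive definite matrices with nonpositive off-diagonal entries. Such matrices have nonnegative inverses. Hence $(-1)^{j-1}\xi_j\ge0$ and $(-1)^{j-1}h_j\ge0$. Reading the two equations for $h$ entrywise, we obtain

$$\alpha_j|h_j|=\lambda|\xi_j|+\beta_{j+1}|h_{j+1}|,\qquad \alpha_1|\xi_1|\le\beta_1,\qquad \alpha_{j+1}|\xi_{j+1}|\le\beta_{j+1}|\xi_j|. \tag{4.4}$$

Put $d_j=\beta_{j+1}|h_{j+1}|\,\|v_j\|$ and $S_j=\sum_{i\le j}|\xi_i|\,\|v_i\|$. By (4.1),

$$\alpha_j\|v_j\|\le(1+2\epsilon)(1+\beta_j\|v_{j-1}\|).$$

Multiplying by $|h_j|$ and using (4.4) gives

$$\lambda S_j+d_j\le(1+2\epsilon)\big(|h_j|+\lambda S_{j-1}+d_{j-1}\big).$$

Therefore $\lambda S_j+d_j\le2\sqrt k\,\beta_1$ for all $j\le k$. Also $|h_{k+1}|=\beta_{k+1}|\xi_k|$ and $|h_{k+1}|\,\|s\|\le(1+\epsilon)\beta_1+d_k$. This proves (4.2).

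From (4.1) and $B^\top h=\lambda\xi$, the residual is

$$y-(M+\lambda I)V\xi=h_{k+1}s+e,\qquad e=(y-\beta_1u_1)-\sum_{j\le k}h_jf_j'-\sum_{j\le k}\xi_jf_j .$$

The first sum has norm at most $\epsilon\sum_j(|h_j|+d_{j-1})\le3k^{3/2}\epsilon\beta_1$.

For the second sum, (4.1) gives $\beta_{j+1}\le(1+4\epsilon)(\alpha_j+\mu_1\|v_j\|)$. By (4.4) and induction, $\alpha_j|\xi_j|\le2(\beta_1+\mu_1S_k)$. The second sum thus has norm at most

$$\epsilon(2k\beta_1+3k\mu_1S_k)\le\epsilon\beta_1\big(2k+6k^{3/2}\mu_1/\lambda\big).$$

Altogether, $\|e\|\le6k^{3/2}\epsilon(1+\mu_1/\lambda)\beta_1$.

Finally, every $g\in\mathbb R^m$ satisfies

$$\|\Sigma G^\top(M+\lambda I)^{-1}g\|^2_{C_\lambda^{-1}}=g^\top M(M+\lambda I)^{-1}g\le\min\{\|g\|^2,\ \|g\|_M^2/\lambda\}.$$

Applying this to $h_{k+1}s$ and to $e$ proves (4.3). ∎

The first term of (4.3) is the usual residual bound, since $\|s\|_M=\alpha_{k+1}$ in exact arithmetic. For $s\ne0$, (4.2) shows that it is at most

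$$4\sqrt{k/\lambda}\;\|y\|\;\frac{\|s\|_M}{\|s\|}.$$

Thus a next representative that is much longer than its class certifies that the current mean is accurate.

### 4.2 A covariance without representatives

The columns of the exact $U=U_{k+1}$ form an orthonormal basis of $\mathcal K_{k+1}(M,y)$. The symmetric Lanczos process produces $U$ and $J=U^\top MU$ with $k+1$ products by $M$ and no projector. Consider

$$\check C=\lambda^{-1}\big[\Sigma-\Sigma G^\top U(J+\lambda I)^{-1}U^\top G\Sigma\big].$$

This covariance is known from Krylov subspace estimation [13] and computation-aware Gaussian processes [18]. The next result compares it with (1.2).

**Proposition 4.2.** *Suppose that the exact Q-GKB process runs $k$ steps with $\beta_{k+1}>0$.*

*(a) We have $d_F(C_\lambda,\check C)\le d_F(C_\lambda,\widehat C_\lambda^{(k)})$ and*

$$D_{\rm KL}\big(\mathcal N(\widehat x_\lambda^{(k)},\check C)\,\|\,\pi\big)\le D_{\rm KL}\big(\mathcal N(\widehat x_\lambda^{(k)},\widehat C_\lambda^{(k)})\,\|\,\pi\big).$$

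*(b) Let $\widetilde C$ be obtained by rounding $U$ to $\mathbb F_t$ and keeping $J$, where $2^t\ge\sqrt{k+1}$. Then*

$$\|C_\lambda^{-1/2}(\widetilde C-\check C)C_\lambda^{-1/2}\|\le3\sqrt{k+1}\;2^{-t}(1+\mu_1/\lambda)^2 .$$

*Proof.* (a) Let $Z=G\Sigma^{1/2}$, $A=Z^\top Z$ and $Q=Z^\top V_k$. The columns of $Q$ are orthonormal, and $ZQ=UB_k$. Put $\Pi=QQ^\top$. After congruence by $\Sigma^{1/2}$, the inverses of $C_\lambda$, $\widehat C_\lambda^{(k)}$ and $\check C$ become

$$N=\lambda I+A,\qquad \widehat N=\lambda I+\Pi A\Pi,\qquad \check N=\lambda I+Z^\top UU^\top Z .$$

The matrix $D=N-\check N=Z^\top(I-UU^\top)Z$ satisfies $0\preceq D\preceq A$ and $DQ=0$. Hence $D\preceq A_\perp:=(I-\Pi)A(I-\Pi)$.

Let $\check\sigma_i$ and $\widehat\sigma_i$ be the eigenvalues of the pencils $(N,\check N)$ and $(N,\widehat N)$, in decreasing order. Since $\check N\succeq\lambda I$,

$$1\le\check\sigma_i\le1+\lambda_i(A_\perp)/\lambda .$$

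For $i>n-k$, the right-hand side equals $1$. For $i\le n-k$, it is the $i$th eigenvalue of $(N,\widehat N)$ restricted to $\mathcal R(Q)^\perp$, and so it is at most $\widehat\sigma_i$ by interlacing [6].

It follows that $\sum_i f(\check\sigma_i)\le\sum_i f(\widehat\sigma_i)$ for every $f\ge0$ that vanishes at $1$ and is nondecreasing on $[1,\infty)$. Take $f(s)=\log^2s$ and $f(s)=s-1-\log s$. The mean term is the same in both divergences.

(b) Rounding changes $U$ by at most $\sqrt{k+1}\,2^{-t}$ in norm. It therefore changes $U(J+\lambda I)^{-1}U^\top$ by at most $3\sqrt{k+1}\,2^{-t}/\lambda$. The claim follows from $\|C_\lambda^{-1/2}\Sigma G^\top\|^2=\mu_1(\mu_1+\lambda)$. ∎

## 5 An example with repeated measurements

We illustrate the results analytically. Suppose that each of the first $r$ coordinates of $x$ is measured twice:

$$G=\begin{pmatrix}I_r&0\\ I_r&0\end{pmatrix}\in\mathbb R^{2r\times n}.$$

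Here $n\ge r$ is arbitrary. Let $\Sigma_{11}$ be the leading $r\times r$ block of $\Sigma$. Then $\mu_i=2\lambda_i(\Sigma_{11})$, $P_{ii}=1/2$ and $\ell^2\ge\mu_r/2$. Assume that $\|Gx\|$ is polynomially bounded in $r$, and that $\delta$ is a sufficiently small inverse power of $r$.

If $\Sigma_{11}$ has bounded condition number, then with high probability Theorem 2.4 limits every $\delta$-factorization with $t$-bit representatives to length $O(t+\log r)$. This holds even when all $r$ directions are strongly informed by the data.

If $\mu_i\propto i^{-2}$, then $I_2=\pi/2$ and $c_2=2/\pi$. Theorem 3.2 gives

$$t_k(\delta)\sim\frac{2}{\pi\log2}\,\frac{k^2}{r}\approx0.92\,\frac{k^2}r\qquad\text{for }\sqrt{r\log r}\ll k\ll r/\log r .$$

Suppose that $\lfloor r^{3/4}\rfloor$ eigenvalues are at least $\lambda$. By Corollary 3.3, an accurate covariance built from a $\delta$-factorization then needs at least $0.9\sqrt r$ bits per entry of $V$ for large $r$. By Proposition 4.2, $O(\log r)$ bits per entry of $U$ reproduce $\check C$ to inverse-polynomial accuracy at every step.

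## 6 Conclusion

Working with unprojected representatives costs nothing in exact arithmetic. When the measurements are redundant, it limits the length of any accurate floating-point Q-GKB factorization. For power-law spectra with polynomially bounded parameters, we determined the required storage precision to leading order. The growth does not enter the rounding term for the mean, and for the covariance it can be avoided by using the orthonormal basis $U$.

Our lower bounds concern outputs that satisfy (F1)–(F3). They do not describe the covariance returned by a run after it has violated these relations. Our matching upper bound concerns storage, and the working precision needed to compute the factorization remains open. So does the lattice obstruction when only some measurements are redundant, although the growth bound of Theorem 2.4(a) still holds in that case.

## Appendix A Proof of the technical lemma

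We prove Lemma 3.1. The letters $K,K_1,K_2$ denote positive constants depending only on $p$, and $K$ may change between occurrences. The idea of writing the relevant measure as a superposition of arcsine laws comes from [2, 3].

**Step 1: the comparison measure.** The arcsine law on $[0,b]$ has density $1/(\pi\sqrt{s(b-s)})$. The integral of $\log|z-s|$ against it has three standard properties:

- it is at least $\log(b/4)$ for every real $z$;
- it equals $\log(b/4)$ for $z\in[0,b]$;
- it equals $\log(b/4)+2\operatorname{arsinh}\sqrt{a/b}$ at $z=-a<0$.

Let $b(\tau)=(I_p/\tau)^p$, and let $\nu_k$ be the integral over $0<\tau<k$ of the arcsine laws on $[0,b(\tau)]$. This measure has mass $k$. Put

$$W(z)=\int\log|z-s|\,d\nu_k(s),\qquad W_0=\int_0^k\log\frac{b(\tau)}4\,d\tau .$$

Then

$$W\ge W_0\ \text{ on }\mathbb R,\qquad W=W_0\ \text{ on }[0,b(k)],\qquad W(-a)=W_0+\Psi_k(a). \tag{A.1}$$

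The substitution $\tau=I_ps^{-1/p}u$ shows that the density of $\nu_k$ is

$$\phi_k(s)=\frac{I_p\,s^{-1-1/p}}\pi\int_0^{\min\{1,\,ks^{1/p}/I_p\}}\frac{u^{p/2}\,du}{\sqrt{1-u^p}} .$$

In terms of the beta function,

$$I_p\int_0^1\frac{u^{p/2}\,du}{\sqrt{1-u^p}}=\frac1{p^2}\,\mathrm B\Big(\frac1p,\frac12\Big)\,\mathrm B\Big(\frac1p+\frac12,\frac12\Big)=\frac\pi p .$$

Thus $\phi_k\le\phi$, where $\phi(s)=p^{-1}s^{-1-1/p}$, and equality holds for $s\ge b(k)$. Note that $\int_s^\infty\phi=s^{-1/p}$.

The integral of $u^{p/2}(1-u^p)^{-1/2}$ over $[0,v]$ is at most $Kv^{1+p/2}$ for $v\le1$. Hence also

$$\phi_k(s)\le K_1k^{1+p/2}s^{-1/2},\qquad s>0. \tag{A.2}$$

**Step 2: discretization.** Let $\vartheta=\min\{p,1\}\,r^{-p-2}$ and $L_z(s)=\log\max\{|z-s|,\vartheta\}$. Consider finitely many points $s_j\in[0,1]$ whose discrepancy

$$R(s)=\#\{j:s_j>s\}-\nu_k((s,\infty))$$

satisfies $|R|\le D$ on $\mathbb R$, where $D\ge1$. We claim that

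$$\Big|\sum_jL_z(s_j)-W(z)\Big|\le KD\log r,\qquad z\in[-1,1]. \tag{A.3}$$

Integration by parts gives

$$\sum_jL_z(s_j)-\int L_z\,d\nu_k=L_z(-1)R(-1)+\int_{-1}^\infty L_z'(s)R(s)\,ds .$$

On $[-1,2]$, both $|L_z|$ and the variation of $L_z$ are at most $K\log r$. For $s>2$, we have $|L_z'(s)R(s)|\le2s^{-1-1/p}$. The right-hand side is therefore at most $KD\log r$ in modulus. Moreover, by (A.2),

$$0\le\int L_z\,d\nu_k-W(z)=\int_0^\vartheta\nu_k((z-u,z+u))\,\frac{du}u\le Kk^{1+p/2}\sqrt\vartheta\le K .$$

This proves (A.3).

**Step 3: proof of (a).** For $1\le j<k$, define $s_j$ by $\nu_k((s_j,\infty))=j$. These points have discrepancy at most $1$, and $s_j\le j^{-p}$. Equality holds for $j\le j_0:=\lfloor k/I_p\rfloor$, and $j_0<k$ because $I_p>1$. Consider

$$\rho(z)=\prod_{j\le j_0}\Big(1-\frac z{\theta_j}\Big)\prod_{j_0<j<k}\Big(1-\frac z{a+s_j}\Big).$$

This polynomial has degree $k-1$, equals $1$ at zero, and vanishes at $\theta_1,\dots,\theta_{j_0}$.

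For $j\le j_0<i$, we have $\theta_i\le\theta_j\le a+s_j$, so $0\le1-\theta_i/\theta_j\le1-\theta_i/(a+s_j)$. Therefore

$$|\rho(\theta_i)|\le\prod_{j<k}\frac{|s_j-(\theta_i-a)|}{s_j+a}.$$

Here $0\le\theta_i-a\le(j_0+1)^{-p}\le\min\{1,b(k)\}$, and $s_j+a\ge\vartheta$. By (A.1) and (A.3),

$$\log|\rho(\theta_i)|\le W_0-W(-a)+K\log r=-\Psi_k(a)+K\log r .$$

**Step 4: proof of (b).** Let $a=r^{-p}$, and put $\psi(z)=\phi_k(z-a)$ for $z>a$. We first show that

$$e:=\int_a^\infty(\psi-\phi)_+\,dz\le Kk^{1+p}r^{-p}. \tag{A.4}$$

By (A.2), there is $z_0=K_2k^{-p}$ such that $\psi(z)\le\phi(z)$ whenever $2a\le z\le z_0$. If $z_0<2a$, then $k/r$ is bounded below, and (A.4) follows from $e\le k$.

Suppose that $z_0\ge2a$. The range $z\ge z_0$ contributes at most

$$\int_{z_0}^\infty\big(\phi(z-a)-\phi(z)\big)dz\le a\,\phi(z_0/2)\le Kk^{1+p}r^{-p}.$$

The range $a<z\le2a$ contributes at most

$$\int_0^\infty\big(K_1k^{1+p/2}s^{-1/2}-\phi(2a)\big)_+ds=\frac{K_1^2k^{2+p}}{\phi(2a)}\le Kk^{2+p}r^{-p-1}.$$

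Since $k\le r$, this proves (A.4).

We next choose interpolation nodes. The function

$$H(u)=\int_{u^{-p}}^\infty\min\{\psi,\phi\}\,dz,\qquad 0\le u\le r,$$

is nondecreasing and 1-Lipschitz, with $H(0)=0$ and $H(r)=k-e$. Select the point $i^{-p}$ whenever $\lfloor H(i)\rfloor>\lfloor H(i-1)\rfloor$. Exactly $\lfloor H(i)\rfloor$ of the first $i$ points are selected. Adding at most $e+1$ further points gives $k$ distinct nodes $z_j\in X_r$. The shifted nodes $s_j=z_j-a$ have discrepancy at most $D=e+2$.

The nodes are at distance at least $\vartheta$ from each other and from zero. Apply (A.3) at $z=-a$ and at $z=s_j$, and use $W(s_j)\ge W_0$. Omitting the $j$th term changes each sum by $O(\log r)$, so

$$\log\prod_{i\ne j}\frac{z_i}{|z_i-z_j|}\le\Psi_k(a)+KD\log r .$$

If $\deg\rho<k$ and $\rho(0)=1$, Lagrange interpolation at these nodes gives

$$1\le k\,\exp\big(\Psi_k(a)+KD\log r\big)\max_{X_r}|\rho| .$$

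Together with (A.4), this proves (b). ∎
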